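\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Interactive Coding for Higher-Order Markovian Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Markovian protocol of order $k$, two parties take turns sending single bits, and each bit is a private, time-varying function of the preceding $k$ bits. We study the largest rate $C_k(\eps)$ at which all such protocols can be simulated over binary symmetric channels with crossover probability $\eps$, by schemes with a predetermined order of speakers. It is known that $C_1(\eps)$ equals the Shannon capacity $1-h(\eps)$. We prove that this stops at the second order: for every $k\ge2$, $C_k(\eps)=1-\Theta(\sqrt\eps)$ as $\eps\to0$. We also bound the coefficient of $\sqrt\eps$. It is at least $1/2$ and tends to $\sqrt2$ as $k$ grows, while a new coding scheme keeps it strictly below $\sqrt2$ for each fixed $k$. At low noise, every finite order therefore has a strictly larger capacity than some higher order, and than unrestricted alternating protocols.
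\end{abstract}

\section{Introduction}
Consider a conversation $T=(T_1,\dots,T_n)$ of single bits, in which Alice owns the odd \emph{positions} and Bob owns the even ones. The bit $T_j$ is obtained by applying a transmission function $f_j$, known only to the owner of $j$, to the earlier bits. The parties wish to reproduce this transcript over independent binary symmetric channels (BSCs) with crossover probability $0<\eps<1/2$. A coding scheme consists of $N$ channel uses, called \emph{slots}, and the sender in each slot is fixed in advance. Its rate is $n/N$. It errs if either party outputs a wrong transcript.

Schulman \cite{Sch} showed that a positive rate is compatible with a vanishing error probability. For small $\eps$, Kol and Raz \cite{KR} achieved the rate $1-O(\sqrt{h(\eps)})$, where $h$ is the binary entropy function. Haeupler \cite{Hae} improved this to $1-O(\sqrt\eps)$ and conjectured that his rate is order-wise optimal. He supported the conjecture with a heuristic that balances the cost of checking for errors against the cost of noticing them late. The upper bounds of \cite{KR} and \cite{EKPS} concern protocols whose speakers do not alternate.

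Ben-Yishai, Shayevitz and Kim \cite{BSK1} asked how much is gained when the memory of the protocol is limited. For first-order Markovian protocols they gave explicit achievable rates, which behave as $1-\Theta(h(\eps))$, and in \cite{BSK2} they reached the Shannon capacity. Together with Oshman \cite{BKOS}, they extended this to all two-state protocols and to almost all members of certain larger finite-state families. They also exhibited a three-state protocol on which their methods fail. These works leave open the capacity for \emph{all} Markovian protocols of a given order $k\ge2$.

\subsection{Markovian Protocols}
Following \cite[Example 1]{BKOS}, a protocol is \emph{Markovian of order $k$} if
\[
T_j=f_j(T_{j-k},\dots,T_{j-1}),
\]
where $T_j=0$ for $j\le0$. The model of \cite{BSK1} is the case $k=1$. Let $C_k(\eps)$ be the supremum of the rates at which the error probability, maximized over protocols of order $k$, can be made to vanish as $n\to\infty$. Define $C_\infty(\eps)$ in the same way for protocols with unrestricted memory. Then
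\[
1-h(\eps)=C_1(\eps)\ge C_2(\eps)\ge\dots\ge C_\infty(\eps).
\]

Schemes are deterministic, but for finite $k$ shared randomness does not change the capacity. The argument is standard \cite{New,BKOrS}. There are at most $2^{n2^k}$ protocols, so by Hoeffding's inequality and a union bound the random string can be drawn from a fixed list of $2^{\lceil2\log n\rceil}$ strings, adding $o(1)$ to the error probability. Alice extracts an index into this list from the channel noise by von Neumann's method, and sends it by repetition. This takes $o(n)$ slots.

\subsection{Main Result}
Set
\[
\beta_2=\beta_3=\tfrac18,\qquad \beta_k=1-2^{1-\lfloor k/2\rfloor}\quad(k\ge4),\qquad
\delta_k=\tfrac12\bigl(2^{k+6}(k+6)\bigr)^{-k}.
\]

\begin{theorem}\label{thm:main}
For every fixed $k\ge2$, the capacity for Markovian protocols of order $k$, with a predetermined order of speakers, satisfies
\[
1-\Bigl(1-\frac{\delta_k}{2}+o(1)\Bigr)\sqrt{2\eps}\;\le\;C_k(\eps)\;\le\;1-\bigl(\sqrt{\beta_k}-o(1)\bigr)\sqrt{2\eps}
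\qquad(\eps\to0).
\]
\end{theorem}

Since $\sqrt{\beta_{k'}}>1-\delta_k/2$ for some $k'=O(k^2)$, we obtain the following.

\begin{corollary}
Fix $k\ge2$ and let $\eps\to0$. Then $C_k(\eps)=1-\Theta(\sqrt\eps)$. Moreover, there is an order $k'=O(k^2)$ such that
\[
C_k(\eps)-C_\infty(\eps)\ge C_k(\eps)-C_{k'}(\eps)=\Omega(\sqrt\eps).
\]
\end{corollary}

Thus the behavior $1-\Theta(h(\eps))$ found in \cite{BSK1} is special to $k=1$. Two bits of memory already force the loss that Haeupler conjectured for general protocols, for schemes with a predetermined order of speakers. Limited memory nevertheless helps at every order, since the lower bound exceeds every rate achievable for unrestricted protocols. The two coefficients in Theorem~\ref{thm:main} meet only as $k\to\infty$. We do not determine the exact coefficient for a fixed $k$.

Section~\ref{sec:schemes} describes a basic scheme and then a refinement that uses the Markovian structure. Section~\ref{sec:analysis} analyzes the refinement and proves the lower bound. Section~\ref{sec:upper} proves the upper bound and can be read independently. Logarithms are binary, and implied constants may depend on $k$.

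\section{Coding Schemes}\label{sec:schemes}
Both schemes use shared randomness. We extend the protocol beyond position $n$ by constant functions. Let $L$ be a multiple of $4$ with $\eps L^2\to2$, and let $b=\lceil\eps^{-1/6}\rceil$.

\subsection{Scheme \#1}
This is a rewind-if-error scheme in the tradition of \cite{Sch,KR,Hae}. Reserved words were used to announce errors in \cite{GH}, and Hamming syndromes were used to detect them in \cite{BKOrS}.

Communication proceeds in \emph{rounds}. A round starts from a common transcript prefix of even length $p$. It has $b$ \emph{blocks}, each made of $L$ alternating data slots followed by one check slot of Alice. It ends with a tail of $O(\log\frac1\eps)$ alternating data slots, long enough for the alarm and the syndromes below. The length of a round is $B=b(L+1)+O(\log\frac1\eps)$.

\begin{enumerate}
\item In the data slots, the parties run the protocol without coding.
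\item In a check slot, the sender transmits the parity of all the bits she has sent and received in this round. The listener compares it with his own parity.
\item On a mismatch, the listener fills his next data slots with a shared random \emph{alarm word} of length $\lceil2\log\frac1\eps\rceil$. The sender watches for this word after each of her checks.
\item After an alarm, each party sends the bitwise sum of the indices of the slots, up to and including the failed check, in which it sent or received a one. If there was a single error, these two syndromes add up to its index. The parties correct that bit, discard what followed it, and resume the protocol, idling for one slot if the turn requires it. They make no further checks in this round.
\item After the round, each party proposes an extension of the prefix, shortened to even length. It \emph{endorses} its proposal if its own bits in it obey its own functions. Two equal, endorsed proposals are necessarily correct. The parties test for this, and discard the round if the test is negative.
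\end{enumerate}

For the test, Alice sends $O(\log B)$ random parities of her proposal together with her endorsement, and Bob returns the verdict. With block codes on these two messages, $O(\log B)$ slots ensure that both parties have the right verdict except with probability $B^{-5}$, uniformly for $\eps\le0.1$.

A block spends one slot on its check, and about $\eps L^2/2\approx1$ slots on average on repeated work. The rate loss is therefore about $2/L\approx\sqrt{2\eps}$.

\subsection{Scheme \#2}
Suppose that the only error hits position $i$, and that $x$ more positions are run before the next check. Both parties then hold the same bits $T'_{i+1},\dots,T'_{i+x}$, which Scheme \#1 discards. These bits obey the transmission functions at all positions beyond $i+k$. Hence, if $T$ agrees with $T'$ at $k$ consecutive positions, it agrees with $T'$ from there up to $i+x$. If no such run occurs, we shall see that some bits of $T$ are worth guessing, and a guess frees a slot.

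The freed slots come in a burst and may all belong to one party, so they do not directly shorten a fixed schedule. We use them to disclose transmission functions at sparse future positions. The slots of those positions can later carry additional checks.

Accordingly, the parties keep a number $p^+$, initially $0$, and an arithmetic progression of positions with step $L/2$, called \emph{sites}. Both parties know the functions at the sites up to $p^+$. There are two kinds of rounds.

\emph{Spending rounds} ($p^+\ge p+bL$). The middle half of each block contains a site. Both parties compute the transcript bit at this site on their own, and its slot serves as one more check. Everything else is as in Scheme \#1.

\emph{Collecting rounds} ($p^+<p+bL$). These differ from Scheme \#1 only in how the protocol is resumed after an error outside the last three blocks. Put
\[
\lambda=2^{-k-3},\qquad e=k+5,\qquad M=2e+2,\qquad \gamma=\frac{\lambda}{4M},
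\]
so that $\delta_k=\gamma^k/2$. The parties draw, independently, a uniform residue $j_0$ modulo $M$, a uniform word $v\in\{0,1\}^e$, and a level $r\in\{0,\dots,k-1\}$ with probability $\alpha_r$ proportional to $\gamma^{k-1-r}$. Let $r_j$ be the length of the run of agreements between $T$ and $T'$ that ends at position $j-1$, with $r_{i+1}=0$.

Positions $j=i+1,\dots,i+x$ are redone in order. Once the confirmed bits contain a run of $k$ agreements, the rest of $T'$ is copied. Until then, a \emph{guess} is made at every $j\equiv j_0\pmod M$ with $r_j=r$. Since $M$ is even, all these positions have the same owner, say Alice. A guess works as follows.
\begin{enumerate}
\item Bob assumes that $T_j\ne T'_j$. Alice uses the slot of position $j$ to send a \emph{side bit}.
\item If the assumption is right, the next $2e$ data slots continue the protocol. Otherwise Alice sends $v$ in her $e$ slots among them.
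\item If her $e$ bits equal $v$, for either reason, two more slots are used, in which she says whether the assumption was right. If it was wrong, both parties set $T_j=T'_j$ and return to position $j+1$.
\end{enumerate}
Each guess is settled before position $j+M$ is reached.

The side bits list the truth tables of Alice's functions at new sites, the first of which is her first position after $p$. If $s$ side bits were sent, the new value of $p^+$ is $p+\frac L2\lfloor s2^{-k}\rfloor$. These data are included in the proposals, and endorsement also requires that the tables attributed to a party be its own. A proposal is always limited to $B$ transcript bits and $L$ side bits.

\section{Analysis of Scheme \#2}\label{sec:analysis}
\subsection{Progress in a Round}
We measure progress by
\[
\Phi=p+\frac{\max(p^+-p-bL,\,0)}{4L}.
\]
The second term lies in $[0,L]$ and is zero at the start of a collecting round.

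\begin{lemma}\label{lem:round}
Suppose that the test at the end of a round is perfect. Uniformly over protocols of order $k$ and correct starting states, the round increases $\Phi$ by at least $b(L-1+\delta_k-o(1))$ in expectation.
\end{lemma}

\begin{proof}
Call $bL$ minus the increase of $\Phi$ the \emph{loss}. It is always $O(bL)$. The bits exchanged before an alarm do not depend on the alarm word, so a false alarm has probability at most $2b\eps^2$. Two or more errors, an error in the tail and a false alarm together have probability $O(\eps^{2/3})$. These events contribute $o(b)$ to the expected loss, and we now exclude them.

In a spending round, the loss is at most $b/4$ if there is no error. An error $x$ slots before the next check adds at most $x+o(L)$. The two checks split each block into parts of lengths $z$ and $L-z$, where $L/4\le z\le3L/4$. The expected loss per block is thus at most
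\[
\tfrac14+\eps\,\frac{z^2+(L-z)^2}{2}+o(1)\le\tfrac14+\tfrac58+o(1)\le1-\delta_k+o(1).
\]

A collecting round without errors has no loss. Errors in its last three blocks contribute $O(\eps L^2)=o(b)$. Fix an earlier error, $x$ slots before the next check. Its repair takes at most $2L+o(L)$ slots, so it ends within the round.

Let $y\le x$ be the number of positions up to the end of the first run of $k$ agreements, with $y=x$ if there is no such run. Call a slot \emph{extra} if it is spent in step 2 of a wrong guess or in step 3. If $s$ side bits are sent, the second term of $\Phi$ becomes at least $\lambda s-O(b)$. The loss is therefore at most
\[
y-\bigl(\lambda s-\#\{\text{extra slots}\}\bigr)+o(L).
\]

A wrong guess uses $M$ extra slots. A right guess uses $2\cdot2^{-e}=\lambda/2$ on average over $v$. Let $n_r$ count the positions $j\in(i,i+y]$ with $r_j=r$, so that $n_0+\dots+n_{k-1}=y$ and $n_k=0$. At most $n_{r+1}+1$ of these $n_r$ positions have $T_j=T'_j$. The strings $T$ and $T'$ do not depend on $(j_0,v,r)$, so the expectation of the bracket is at least
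\[
\frac1M\sum_{r=0}^{k-1}\alpha_r\Bigl(\frac\lambda2n_r-M(n_{r+1}+1)\Bigr)
\ge\gamma\sum_{r=0}^{k-1}\alpha_rn_r-1\ge\delta_ky-1 .
\]
Here we used $M\alpha_r=\lambda\alpha_{r+1}/4$ for $r<k-1$, and $\alpha_r\ge\gamma^{k-1}/2$. The expected loss from this error is at most $(1-\delta_k)x+o(L)$. Summing over $0\le x\le L$ with weight $\eps$ gives $1-\delta_k+o(1)$ per block.
\end{proof}

\subsection{Convergence to a Reliable Scheme}
A \emph{routine} of length $B'$ is a procedure with a fixed schedule of $B'$ slots, after which each party proposes an extension of at most $B'$ bits. Its progress is the length of the extension if the proposals are equal and correct, and is zero otherwise. It has \emph{efficiency} $R$ if its expected progress is at least $RB'$ for every protocol of order $k$ and every correct starting prefix. The next lemma is a version of Schulman's recursion \cite{Sch}.

\begin{lemma}\label{lem:amp}
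If $\eps\le0.1$ and some routine of sufficiently large length $B_0$ has efficiency $R\ge1/2$, then $C_k(\eps)\ge R-O(B_0^{-1}\log B_0)$.
\end{lemma}

\begin{proof}
Given a routine of length $B_i$, run it $B_i$ times, following each run by the test of Scheme \#1 with error probability $B_i^{-5}$. This is a routine of length $B_{i+1}=B_i(B_i+O(\log B_i))\in[B_i^2,2B_i^2]$. Comparing with perfect tests shows that the efficiency drops by $O(B_i^{-1}\log B_i)$. All these routines therefore have efficiency $R'=R-O(B_0^{-1}\log B_0)$.

For large $n$, choose $i$ with $n^{1/4}/2\le B_i\le n^{1/2}$. Fix $\eta>0$ and run the $i$th routine, with tests, $\lceil(1+\eta)n/(R'B_i)\rceil=O(B_i^3)$ times. With probability tending to one, all tests are right and, by Azuma's inequality, the total progress is at least $n$. The rate tends to $R'/(1+\eta)$, and $\eta$ is arbitrary.
\end{proof}

Now take $B$ rounds of Scheme \#2, with their tests, as a routine. Its length is $Bb(L+1+o(1))$. Since $0\le\Phi-p\le L$, Lemma~\ref{lem:round} gives expected progress at least $Bb(L-1+\delta_k-o(1))$. Imperfect tests change this by $o(1)$. The efficiency is at least $1-(2-\delta_k+o(1))/L$, and Lemma~\ref{lem:amp} proves the lower bound in Theorem~\ref{thm:main}.

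\section{Analysis of an Arbitrary Scheme}\label{sec:upper}
We first show that, on a suitable random protocol, any scheme of rate close to one must reveal the transcript essentially in order, one position per slot. We then show that an error makes the following slots carry useless information until redundancy has been spent on detecting it.

By monotonicity we may take $k$ even. Put $q=2^{k-1}$ and $m=k+4$. The notation of Sections~\ref{sec:schemes} and~\ref{sec:analysis} is no longer in force. Every statement below also holds with Alice and Bob interchanged.

\subsection{A Reversible Protocol}
Let $g_1,\dots,g_n:\{0,1\}^{k-1}\to\{0,1\}$ be independent uniform \emph{tables}, and let
\[
T_j=T_{j-k}\oplus g_j(A_j),\qquad A_j=(T_{j-k+1},\dots,T_{j-1}).
\]
This is the familiar Feistel, or nonsingular shift register, recursion. We call $A_j$ the \emph{address}. Write $G=(X,Y)$ for all the tables, where $X$ are Alice's and $Y$ are Bob's. The transcript is uniform, and it fixes one of the $q$ entries of each table, so $H(G\mid T)=(q-1)n$.

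The \emph{state} is $\sigma_j=(A_j,T_j)$. For fixed tables the map $\sigma_{j-1}\mapsto\sigma_j$ is a bijection. Exactly two values of $\sigma_{j-1}$ give any particular address $A_j$.

Call position $i$ \emph{mixing} if $k\ge4$ or $g_{i+2}$ is not constant. Put $\beta'=\beta_k$ for $k\ge4$, and $\beta'=1/4$ for $k=2$. For a position $i$ of Alice, let $Y_I$ denote Bob's tables in $(i,i+k+1]$, and let $Y_+$ denote his later tables.

\begin{lemma}\label{lem:scatter}
Fix $X$, $Y_+$ and a string $T'$, and suppose that $i$ is mixing. Let $Y_I$ be uniform among the tables consistent with $T'$. Continue the protocol from a fixed state $\sigma_i$ whose last bit differs from $T'_i$. Then $\Pr(A_j\ne a)\ge\beta'$ for every $j\ge i+k+2$ and every address $a$.
\end{lemma}

\begin{proof}
Let $k\ge4$, and condition on $g_{i+k+1}$. The addresses at $i+1,i+3,\dots,i+k-1$ contain the bit at position $i$, so they differ from those of $T'$. Bob's $k/2$ bits at these positions are therefore independent and uniform, and they are part of $\sigma_{i+k-1}$. A fixed bijection carries this state to $\sigma_{j-1}$. Hence $\Pr(A_j=a)\le2\cdot2^{-k/2}$.

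Let $k=2$. The bit $T_{i+1}$ is uniform, and so is $T_{i+2}$, because $g_{i+2}$ is not constant. If $T_{i+2}\ne T'_{i+2}$, then $T_{i+3}$ is a new uniform bit, and otherwise it is determined. Thus $\sigma_{i+3}$ takes three values, with probabilities $\frac12,\frac14,\frac14$. Any two states have total probability at most $3/4$.
\end{proof}

\subsection{Tables Are Revealed in Order}
In this subsection $\pi$ is any law under which $X$ and $Y$ are independent. Define
\[
\kappa_j=q-H_\pi(g_j\mid G_{<j}),\qquad
d_j=\bigl[q-1-H_\pi(g_j\mid T,G_{<j})\bigr]+\bigl[q-1-H_\pi(g_j\mid T,G_{>j})\bigr].
\]
The first quantity measures how much is known about $g_j$. It depends only on the marginal of the owner of $j$. The second measures how much is known about the entries that $T$ does not use, and both of its brackets are nonnegative.

For a small $\xi>0$, call $j$ \emph{good} if $m<j\le n-m$ and $d_l\le\xi$ whenever $|l-j|\le m$. The chain rule and Pinsker's inequality give the following.

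\medskip
\noindent$(*)$\quad If $d_l\le\xi$ for all $l\in(i,i+k+1]$, then the law of $Y_I$ given $(T,Y_+)$ is, on average, within $O(\sqrt\xi)$ in total variation of the uniform law on the tables consistent with $T$.

\begin{lemma}\label{lem:adj}
There are estimates $\hat A_l$, each determined by the tables and the marginal of the owner of $l$, such that the following hold whenever $d_{j-1},d_j\le\xi$.
\begin{enumerate}
\item[(i)] If $\kappa_{j-1}\le1/2$, then $\kappa_j\le20\xi$.
\item[(ii)] If $\kappa_j>1/2$, then $\Pr(A_{j-1}\ne\hat A_{j-1})\le44\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the conditional law of $g_j$ given the realized $G_{<j}$. It depends only on the owner's earlier tables. Under this law set
\[
D_j=q-H(g_j),\qquad \Delta_j(a)=q-1-H(g_j\mid g_j(a)),\qquad b_j=\min_{a,v}\Pr(g_j(a)=v).
\]
Then $\E D_j=\kappa_j$, $\E\Delta_j(A_j)\le d_j$ and $D_j\ge1-h(b_j)$. For $a\ne a'$ we have
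\[
D_j=\Delta_j(a)+1-H(g_j(a))\le\Delta_j(a)+\Delta_j(a').
\]
Let $\hat A_j$ minimize $\Delta_j$. Every other address has $\Delta_j(a)\ge D_j/2$, so
\begin{equation}\label{eq:miss}
\E\bigl[D_j\mathbf 1\{A_j\ne\hat A_j\}\bigr]\le2d_j.
\end{equation}

Given $G_{<j-1}$, both $D_j$ and $\hat A_j$ are fixed, while the last bit $T_{j-1}$ of $A_j$ takes each value with probability at least $b_{j-1}$. Also, $D_j$ and $b_{j-1}$ depend on the tables of different parties, so they are independent. Thus \eqref{eq:miss} gives $\kappa_j\,\E b_{j-1}\le2\xi$.

If $\kappa_{j-1}\le1/2$, then $h(\E b_{j-1})\ge1/2$ by concavity, so $\E b_{j-1}\ge0.1$. This proves (i). If $\kappa_j>1/2$, then $\E b_{j-1}\le4\xi$. Except with probability $40\xi$ we then have $b_{j-1}\le0.1$, and hence $D_{j-1}\ge1/2$. Now \eqref{eq:miss} at position $j-1$ proves (ii).
\end{proof}

\begin{lemma}\label{lem:order}
Let $\xi$ be small enough in terms of $k$. If $i<j$ are good and $\kappa_j>1/2$, then $\kappa_i>1/2$.
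\end{lemma}

\begin{proof}
Suppose that $\kappa_i\le1/2$. Repeated use of Lemma~\ref{lem:adj}(i) gives $\kappa_l\le20\xi$ for $i<l\le i+m$. In particular $j>i+m$. Say that Alice owns $j-1$, and let $i'\in\{i+1,i+2\}$ be hers.

Given $T_{<i'}$, the tables $X$ and $Y$ are still independent. Draw a conditionally independent copy $X'$ of $X$, and let $T'$ be the transcript of $(X',Y)$. This pair has law $\pi$, and $T'_{<i'}=T_{<i'}$. Since
\[
H(g_{i'},g_{i'+2}\mid T_{<i'})\ge2q-\kappa_{i'}-\kappa_{i'+2}\ge2q-40\xi,
\]
the event that $T_{i'}\ne T'_{i'}$ and $i'$ is mixing has probability at least $1/4-O(\sqrt\xi)$.

Define $Y_I$ and $Y_+$ relative to $i'$, and condition on $(X,T',Y_+)$. This determines the above event, the state $\sigma_{i'}$ of $T$, and $\hat A_{j-1}$. The conditional law of $Y_I$ is its law given $(T',Y_+)$. By $(*)$ and Lemma~\ref{lem:scatter},
\[
\Pr(A_{j-1}\ne\hat A_{j-1})\ge\beta'/4-O(\sqrt\xi).
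\]
This contradicts Lemma~\ref{lem:adj}(ii).
\end{proof}

\subsection{A Typical Slot}
Suppose that the upper bound in Theorem~\ref{thm:main} is false. Then there are a constant $c<\sqrt{2\beta_k}$ and a sequence $\eps\to0$, with schemes satisfying $n\ge\eps^{-2}$ and $n/N\ge1-c\sqrt\eps$ whose error probability is at most $\eps$. All limits below refer to this sequence, and $\xi=\eps^{1/4}$.

Run such a scheme on the random protocol. Let $S_t$ and $Z_t$ be the transmitted bit and the noise in slot $t$. Let $F_t=(S_1,Z_1,\dots,S_t,Z_t)$, and let $\pi_t$ be the law of $G$ given $F_t$. This law is uniform on a product of a set of $X$'s and a set of $Y$'s. A party's set is determined by the bits it has sent and received, and it changes only when that party transmits.

Given $F_N$, replacing $Y$ by a fresh sample leaves the joint law of the two outputs unchanged. Bob's resampled output therefore equals Alice's with probability at least $1-\eps$, and equals $T$ with probability at least $1-2\eps$. Fano's inequality gives $H(T\mid F_N)\le3\eps n$.

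Define the \emph{redundancy} and the \emph{waste} by
\[
\rho=1-\frac1N\sum_{t=1}^NH(S_t\mid F_{t-1}),\qquad w=\frac1NI(G;F_N\mid T).
\]
Both are nonnegative, and $N(1-\rho)=I(G;F_N)=n-H(T\mid F_N)+Nw$. Consequently $N=(1+o(1))n$ and
\begin{equation}\label{eq:budget}
\rho+w\le c\sqrt\eps+3\eps.
\end{equation}

To attribute waste to slots, let $\Omega_{t,j}(a)$ be $I(g_j;S_t\mid g_j(a))$, evaluated under the conditional law given the realized $(F_{t-1},G_{<j})$. Put $\omega_t=\sum_j\Omega_{t,j}(A_j)\ge0$. By the chain rule,
\begin{equation}\label{eq:waste}
\sum_t\E\,\omega_t=\sum_jI(g_j;F_N\mid G_{<j},T_j)\le\sum_j\bigl[q-1-H(g_j\mid F_N,T,G_{<j})\bigr]=Nw.
\end{equation}

\begin{lemma}\label{lem:typ}
There are positions $J_t$, each determined by $F_{t-1}$, and a random set $\mathcal R$ of slots with $\E|\mathcal R|=N-o(N)$, such that:
\begin{enumerate}
\item[(a)] If $t\in\mathcal R$, the sender in slot $t$ owns $J_t$, and $J_t$ is good for all of $\pi_0,\dots,\pi_N$.
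\item[(b)] If $t,u\in\mathcal R$ and $u>t+m$, then $J_u>J_t+m$.
\end{enumerate}
Let $t$ be uniform, let $J=J_t$, and let $U$ and $V$ be the tables of the sender and the listener in slot $t$. There are functions $\phi_t,\psi_t$ such that, with probability $1-o(1)$:
\begin{enumerate}
\item[(c)] $A_J=\phi_t(F_{t-1},U)$ and $T_J=\psi_t(F_{t-1},V,S_t)\ne\psi_t(F_{t-1},V,S_t\oplus1)$.
\item[(d)] $\Omega_{t,J}(a)\ge1-o(1)$ for all $a\ne A_J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $j$ \emph{regular} if it is good for every $\pi_t$ and $\kappa_j(\pi_N)>1/2$. Each $d_l(\pi_t)$ is a nonnegative submartingale in $t$, and $\sum_l\E d_l(\pi_N)=2Nw$. By Doob's inequality, the expected number of positions that ever fail to be good is $O(1+Nw/\xi)=o(n)$. Since $\kappa_j(\pi_N)\ge1-H_{\pi_N}(T_j\mid T_{<j})$, the expected number with $\kappa_j(\pi_N)\le1/2$ is at most $2H(T\mid F_N)$. So the number $\nu$ of irregular positions has mean $o(n)$.

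For regular $j$, let $\theta_j$ be the first $t$ with $\kappa_j(\pi_t)>1/2$. By Lemma~\ref{lem:order}, $\theta_j$ is nondecreasing along the regular positions. The sender in slot $\theta_j$ owns $j$, so $\theta_{j+1}-\theta_j\ge1$ whenever both positions are regular. There are at least $n-1-2\nu$ such differences, and their sum is at most $N$. Hence at most $N-n+1+2\nu$ of them exceed one.

Let $\mathcal R$ consist of the slots $\theta_j$ for which $j-1,\dots,j+m$ are regular and $\theta_{j-1},\dots,\theta_{j+m}$ are consecutive integers. Different $j$ give different slots, so $\E|\mathcal R|=N-o(N)$. Let $J_t-1$ be the largest position $l$ that is good for $\pi_{t-1}$ and has $\kappa_l(\pi_{t-1})>1/2$, or zero if there is none. If $t=\theta_j\in\mathcal R$, then $j-1$ qualifies, $j$ does not, and by Lemma~\ref{lem:order} no later position does. Thus $J_t=j$, and (a) and (b) follow.

For $t\in\mathcal R$, the sender in slot $t-1$ does not own $J$, and Lemma~\ref{lem:adj}(i) gives
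\begin{equation}\label{eq:fresh}
\kappa_J(\pi_{t-1})=\kappa_J(\pi_{t-2})\le20\xi.
\end{equation}

With probability $1-o(1)$, Lemma~\ref{lem:adj}(ii) applies to $\pi_{t+1}$ at position $J+1$ and gives an estimate of $A_J$. The sender in slot $t$ is then silent in slot $t+1$, so the estimate is determined by $F_{t-1}$, $U$ and $S_t$. Since $S_t$ is a function of $(F_{t-1},U)$, this defines $\phi_t$.

In the same way, $\pi_{t+2}$ gives an estimate of $A_{J+1}$, whose last bit is $T_J$. This estimate is determined by $F_{t-1}$, $V$ and the bit received in slot $t$, which equals $S_t$ with probability $1-\eps$. This defines $\psi_t$ and proves the equalities in (c).

By \eqref{eq:fresh} and the conditional independence of $U$ and $V$, the bit $T_J$ is asymptotically uniform given $(t,F_{t-1},V)$. On the event that $\psi_t$ does not depend on its last argument, it is therefore wrong about half the time. That event must have probability $o(1)$, which completes (c).

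Finally, under the conditional law given $(F_{t-1},G_{<J})$, every $a\ne A_J$ satisfies
\[
\Omega_{t,J}(a)\ge H(g_J(A_J)\mid g_J(a))-H(g_J(A_J)\mid S_t)\ge1-[q-H(g_J)]-H(T_J\mid S_t).
\]
The bracket has mean $o(1)$ by \eqref{eq:fresh}. When the sender owns $J$, further conditioning on $V$ does not change the last entropy. That entropy therefore has mean $o(1)$, by (c) and Fano's inequality. Markov's inequality gives (d).
\end{proof}

\subsection{The Cost of a Single Error}
Let $L=\lceil\sqrt{2/(\beta_k\eps)}\rceil$ and fix $m<\ell\le L$. Let $t$ be uniform on $\{1,\dots,N-L\}$, and let $u=t+\ell$. For $z\in\{0,1\}$, let $\PP_z$ and $\E_z$ denote probability and expectation given $Z_t=z$ and $Z_{t+1}=\dots=Z_{u-1}=0$. The event defining $\PP_0$ has probability $1-o(1)$, and $L=o(N)$. So under $\PP_0$ the conclusions of Lemma~\ref{lem:typ} hold at both $t$ and $u$ with probability $1-o(1)$, uniformly in $\ell$.

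\begin{lemma}\label{lem:error}
Uniformly in $\ell$, we have $\E_1\omega_u\ge\beta_k(1-\rho\ell)-o(1)$.
\end{lemma}

\begin{proof}
Condition on $t$ and $F=F_{t-1}$, and say that Alice sends in slot $t$. For a string $s=(s_t,\dots,s_{u-1})$, let $s'$ be $s$ with its first bit flipped. Among the tables allowed by $F$, let $\mathcal X_s$ contain those with which Alice sends her bits of $s$ when she receives Bob's bits of $s$. Define $\mathcal Y_s$ in the same way.

Under $\PP_0$, the string $s$ is transmitted exactly on $\mathcal X_s\times\mathcal Y_s$. Under $\PP_1$, it is transmitted exactly on $\mathcal X_s\times\mathcal Y_{s'}$. Write $P(s)$ and $Q(s)$ for the two conditional probabilities. Independence of $X$ and $Y$ gives the cut-and-paste identity (cf.\ \cite{BJKS})
\begin{equation}\label{eq:cut}
Q(s)Q(s')=P(s)P(s').
\end{equation}

\emph{Step 1: the error often goes unnoticed.} Fix $K\ge3$ and let
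\[
W(s)=\min\{Q(s),\,KP(s),\,KP(s')\}.
\]
Let $p_1\ge p_2$ be the two numbers $P(s),P(s')$, with $p_1>0$. By \eqref{eq:cut},
\[
W(s)+W(s')\ge\min\{2\sqrt{p_1p_2},\,Kp_2\}\ge(p_1+p_2)\Bigl[h\Bigl(\frac{p_2}{p_1+p_2}\Bigr)-h\Bigl(\frac4{K^2}\Bigr)\Bigr].
\]
If the first term attains the minimum, the last step follows from the standard inequality $h(x)\le2\sqrt{x(1-x)}$ (see \cite{Top}). Otherwise $p_2/p_1<4/K^2$ and the right side is nonpositive.

Sum over the pairs $\{s,s'\}$ and average over $(t,F)$. Writing $H_0$ for entropy under $\PP_0$, the total weight $|W|$ satisfies
\begin{equation}\label{eq:mass}
|W|+h(4/K^2)\ge H_0(S_t\mid t,F,S_{t+1},\dots,S_{u-1})\ge H_0(S_t,\dots,S_{u-1}\mid t,F)-(\ell-1)\ge1-\rho\ell-o(1).
\end{equation}
For the last step, conditioning on the absence of noise multiplies each term $1-H(S_v\mid F_{v-1})$ by at most $(1-\eps)^{-L}=1+o(1)$, and $\rho\ell=O(1)$ by \eqref{eq:budget}.

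\emph{Step 2: comparison with two error-free runs.} Give $s$ the weight $W(s)$, and draw independently and uniformly
\[
X\in\mathcal X_s,\qquad Y^0\in\mathcal Y_s,\qquad X'\in\mathcal X_{s'},\qquad Y\in\mathcal Y_{s'}.
\]
Together with $(t,F)$, this defines a measure of total mass $|W|$. Its marginal on the \emph{actual run} $(t,F,s,X,Y)$ is at most $\PP_1$. Its marginals on \emph{Alice's run} $(t,F,s,X,Y^0)$ and on \emph{Bob's run} $(t,F,s',X',Y)$ are each at most $K\PP_0$. Denote the transcripts of the three runs by $T$, $T^0$ and $T'$, respectively. Each party has the same tables, and sends and receives the same bits, in the actual run as in its own run.

The conclusions of Lemma~\ref{lem:typ} used below are events determined by $(t,F_{u-1},G)$. By the domination just noted, they hold in Alice's and Bob's runs outside a set of mass $o(1)$. Part (c) at slot $t$ also holds in the actual run, since it involves no noise from slot $t$ onward.

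Put $i=J_t$. Applying (c) in the actual run and in Bob's run, we find that outside mass $o(1)$ the actual state is
\begin{equation}\label{eq:state}
\sigma_i=\bigl(\phi_t(F,X),\,T'_i\oplus1\bigr).
\end{equation}

Let $j$ and $a$ be the values of $J_u$ and $A_{J_u}$ in the run of the party who sends in slot $u$. Outside mass $o(1)$, this party owns $j$, and $j>i+m$. The function $\Omega_{u,j}(\cdot)$ then depends only on this party's tables and on the bits it has sent and received. It is therefore the same in the actual run. By (d), outside mass $o(1)$, the actual run satisfies
\begin{equation}\label{eq:wrong}
\omega_u\ge(1-o(1))\,\mathbf 1\{A_j\ne a\}.
\end{equation}

\emph{Step 3: the sender uses the wrong address.} Condition on $(t,F,s,X,Y^0,T',Y_+)$, with $Y_I$ and $Y_+$ defined relative to $i$. This fixes $j$, $a$, the right side of \eqref{eq:state}, and whether $i$ is mixing. The conditional law of $Y_I$ is its law given $(T',Y_+)$ under the uniform law on $\mathcal X_{s'}\times\mathcal Y_{s'}$. That uniform law is $\pi_{u-1}$ in Bob's run, for which $i$ is good outside mass $o(1)$.

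Apply $(*)$ and Lemma~\ref{lem:scatter} to the continuation from the right side of \eqref{eq:state}. The mass of $\{A_j\ne a\}$ is at least $\beta'$ times the mass of $\{i\text{ is mixing}\}$, minus $o(1)$.

For $k\ge4$ the latter mass is $|W|$. For $k=2$, goodness of $i$ in Alice's run makes the entry of $g_{i+2}$ not used by $T^0$ asymptotically uniform given $(t,F,s,T^0)$, so that mass is $|W|/2-o(1)$. In both cases \eqref{eq:wrong} and $\omega_u\ge0$ give
\[
\E_1\omega_u\ge\beta_k|W|-o(1).
\]
Since $K$ is arbitrary, \eqref{eq:mass} proves the lemma.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
For a fixed slot $u$, the events that the last error before $u$ occurred in slot $u-\ell$ are disjoint and have probabilities $\eps(1-\eps)^{\ell-1}$. By \eqref{eq:waste} and Lemma~\ref{lem:error},
\[
w\ge(1-o(1))\,\eps\sum_{\ell=m+1}^{L}\bigl[\beta_k(1-\rho\ell)-o(1)\bigr]
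=\beta_k\eps L-\frac{\beta_k\eps L^2}{2}\rho-o(\sqrt\eps).
\]
By the choice of $L$, the right side is $\sqrt{2\beta_k\eps}-\rho-o(\sqrt\eps)$. Hence $\rho+w\ge(\sqrt{2\beta_k}-o(1))\sqrt\eps$, which contradicts \eqref{eq:budget}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Sch} L.~J. Schulman, ``Communication on noisy channels: A coding theorem for computation,'' in \emph{Proc. FOCS}, 1992.
\bibitem{KR} G.~Kol and R.~Raz, ``Interactive channel capacity,'' in \emph{Proc. STOC}, 2013.
\bibitem{Hae} B.~Haeupler, ``Interactive channel capacity revisited,'' in \emph{Proc. FOCS}, 2014, arXiv:1408.1467.
\bibitem{EKPS} K.~Efremenko, G.~Kol, D.~Paramonov, and R.~R. Saxena, ``The rate of interactive codes is bounded away from 1,'' in \emph{Proc. STOC}, 2023.
\bibitem{BSK1} A.~Ben-Yishai, O.~Shayevitz, and Y.-H. Kim, ``Interactive coding for Markovian protocols,'' arXiv:1709.09123, 2017.
\bibitem{BSK2} A.~Ben-Yishai, O.~Shayevitz, and Y.-H. Kim, ``Shannon capacity is achievable for binary interactive first-order Markovian protocols,'' arXiv:1801.01022, 2018.
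\bibitem{BKOS} A.~Ben-Yishai, Y.-H. Kim, R.~Oshman, and O.~Shayevitz, ``On the interactive capacity of finite-state protocols,'' arXiv:2001.00499, 2020.
\bibitem{New} I.~Newman, ``Private vs.\ common random bits in communication complexity,'' \emph{Inform. Process. Lett.}, vol.~39, 1991.
\bibitem{BKOrS} A.~Ben-Yishai, Y.-H. Kim, O.~Ordentlich, and O.~Shayevitz, ``A lower bound on the essential interactive capacity of binary memoryless symmetric channels,'' arXiv:1908.07367, 2019.
\bibitem{GH} R.~Gelles and B.~Haeupler, ``Capacity of interactive communication over erasure channels and channels with feedback,'' in \emph{Proc. SODA}, 2015.
\bibitem{BJKS} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar, ``An information statistics approach to data stream and communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~68, 2004.
\bibitem{Top} F.~Tops{\o}e, ``Bounds for entropy and divergence for distributions over a two-element set,'' \emph{J. Inequal. Pure Appl. Math.}, vol.~2, 2001.
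\end{thebibliography}
\end{document}
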